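# Maximum Principle without Rank Conditions for Equality State Constraints Imposed in the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**—A smooth autonomous control system, ordinary or stochastic, with a compact control set is studied under equality state constraints that hold in the mean at every instant. The initial data are nonatomic, and the initial state has full support. Either the constraints have finite (arbitrary) order, or the data are analytic and the system is noiseless or uniformly elliptic with bounded coefficients. We prove a maximum principle that requires no rank condition and in which the maximum is taken over the whole control set. It is nondegenerate whenever some admissible control does not saturate the constraints, and in the normal case its multipliers also certify global optimality. A version for a given initial state is obtained under nondegenerate noise.

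## 1. THE PROBLEM AND BASIC DEFINITIONS

On the interval $T=[0,1]$, we study the problem

$$
\begin{gathered}
J(u)=\mathsf E\Big[K_0(x(1))+\int_0^1 f_0(x,u,t)\,dt\Big]\to\min,\\
dx=f(x,u)\,dt+\sigma(x,u)\,dW,\qquad x(0)=\xi,\qquad u(t)\in U,\\
\mathsf E\,G(x(t),u(t))=w(t)\ \text{ for a.a. } t\in T,\qquad \mathsf E K_1(x(1))\le 0,\qquad \mathsf E K_2(x(1))=0 .
\end{gathered}\tag{1}
$$

Here $x\in\mathbb R^n$, $U$ is a compact metric space, and $w:T\to\mathbb R^{d(G)}$ is infinitely differentiable. The relations $\mathsf EG=w$ are called the *state constraints*. In the main case $G$ does not depend on $u$, but such dependence is allowed.

Without randomness, this is a problem of the type treated by Arutyunov and Karamzin [1]. Their maximum principle needs a rank condition along the optimal trajectory, and its maximum extends only over controls that keep the velocity tangent to the constraint surface. They also show that this set of controls cannot be replaced by $U$. Our aim is to show that both restrictions disappear when the state is spread out and the constraints are imposed in the mean.

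The probability space is the product of a standard probability space $\Omega_0$ and the Wiener space of a $k$-dimensional Brownian motion $W$. The case $k=0$ of ordinary differential equations is included. The vector $\xi$ is defined on $\Omega_0$ and has moments of all orders. A *control* is a $U$-valued process that is progressively measurable for the completed filtration $\mathcal F_t$ generated by $\Omega_0$ and $W$. It is *admissible* if it satisfies all constraints in (1).

Let $\mathcal P$ be the class of functions of $(x,u)$ whose $x$-derivatives of all orders $j\ge0$ are jointly continuous and grow at most polynomially in $x$, uniformly in $u$. The components of $f,\sigma,G$ belong to $\mathcal P$, and the $x$-derivatives of $f$ and $\sigma$ of each positive order are bounded. For $f_0$ and $K_i$, continuity and polynomial growth are required only up to the second $x$-derivatives. All moments of $\sup_t|x(t)|$ are then bounded uniformly over the controls.

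**Assumption D.** The space $\Omega_0$ has no atoms, and the distribution of $\xi$ has support $\mathbb R^n$.

For example, one can take $\Omega_0=\mathbb R^n$ with a positive density and let $\xi$ be the identity map. No further randomization of the controls is needed.

For a function $\varphi(x)$, set
$$(L\varphi)(x,u)=L^u\varphi(x)=\varphi_x f(x,u)+\tfrac12\operatorname{tr}\big(\sigma^*(x,u)\varphi_{xx}\sigma(x,u)\big).$$
Let $V_0$ be the real linear span of the components of $G$. Given $V_j$, let $S_j$ be its subspace of functions independent of $u$, and put $V_{j+1}=V_0+LS_j$. Both sequences of spaces increase. Denote their unions by $V$ and $S$. Since
$$\dim V_{j+1}\le d(G)+\dim S_j\le d(G)+\dim S_{j+1},$$
we have $d:=\dim V/S\le d(G)$. Fix a vector function $\Gamma$ whose $d$ components form a basis of $V$ modulo $S$. By construction,

$$\text{for each }\theta\in\mathbb R^d\setminus\{0\}\text{ there is an }x\text{ at which }\langle\theta,\Gamma(x,\cdot)\rangle\text{ is not constant.}\tag{2}$$

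**Assumption A.** At least one of the following conditions holds.

- (A1) The constraints have *finite order*, that is, $\dim V<\infty$.
- (A2) The functions $f,\sigma,G$ are real-analytic in $x$, and $\sigma(\cdot,v)=0$ for some $v\in U$.
- (A3) The functions $f,\sigma,G$ are real-analytic in $x$, and for some $v\in U$ the functions $f(\cdot,v)$, $\sigma(\cdot,v)$ are bounded and $\sigma\sigma^*(\cdot,v)$ is uniformly positive definite.

None of these conditions refers to a trajectory. The dimension inequality shows that (A1) holds whenever $d=d(G)$. For a scalar constraint, it is therefore enough that some function in the sequence $G,LG,L^2G,\dots$ depend on $u$ at a single point. In cases (A2) and (A3), the analytic function $G$ with components in $\mathcal P$ is arbitrary. The number of constraints may exceed the number of control parameters.

**Lemma 1.** *Let Assumption A hold, and let some control satisfy the state constraints. Then there is a smooth function $r:T\to\mathbb R^d$ such that the state constraints are equivalent to*
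$$\mathsf E\,\Gamma(x(t),u(t))=r(t)\quad\text{for a.a. } t\in T.\tag{3}$$

The proof is given in Section 4. Let $\Sigma$ be the unit sphere in $\mathbb R^d$. To a control $u$ with trajectory $x$, we assign the *margin*
$$m_u(t,\theta)=\langle\theta,r(t)\rangle-\mathsf E\min_{v\in U}\langle\theta,\Gamma(x(t),v)\rangle,\qquad (t,\theta)\in T\times\Sigma .$$
This function is continuous, and it is Lipschitz in $\theta$. It is nonnegative if $u$ satisfies (3).

**Definition 1.** A control satisfying the state constraints is *unsaturated* if $m_u>0$ on $T\times\Sigma$.

Thus saturation means that, at some instant, the constraint can be met only by using an extreme control action with probability one.

## 2. MAXIMUM PRINCIPLE

Let $u^*$ be an admissible control with trajectory $x^*$. The Lagrange multipliers will be a vector $\lambda=(\lambda^0,\lambda^1,\lambda^2)$, a function $\mu\in L_1(T;\mathbb R^d)$, and a finite nonnegative Borel measure $\nu$ on $T\times\Sigma$. All three are nonrandom. Set $l=\lambda^0K_0+\langle\lambda^1,K_1\rangle+\langle\lambda^2,K_2\rangle$, and define the Lagrangian
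$$\Lambda(u)=\mathsf E\,l(x(1))+\int_0^1\big[\lambda^0\mathsf Ef_0(x,u,t)+\langle\mu(t),\mathsf E\Gamma(x,u)-r(t)\rangle\big]dt-\int m_u\,d\nu$$
and the extended Hamilton–Pontryagin function
$$\bar H(x,u,t)=\langle\psi(t),f(x,u)\rangle+\langle\chi(t),\sigma(x,u)\rangle-\langle\mu(t),\Gamma(x,u)\rangle-\lambda^0f_0(x,u,t).$$
Fix a Borel map $\hat v(x,\theta)$ that minimizes $\langle\theta,\Gamma(x,\cdot)\rangle$ over $U$, and put
$$\gamma(x,t,\theta)=\big\langle\theta,\Gamma\big(x,\hat v(x^*(t),\theta)\big)\big\rangle .$$
Omitted arguments $x$ and $u$ are understood to be $x^*(t)$ and $u^*(t)$. The columns of $\sigma$ are denoted by $\sigma^j$.

**Definition 2.** The control $u^*$ *satisfies the maximum principle* if there are multipliers $\lambda,\mu,\nu$ with $\lambda^0\ge0$, $\lambda^1\ge0$, $\langle\lambda^1,\mathsf EK_1(x^*(1))\rangle=0$, and adapted square integrable processes $\psi,\chi,\Psi,\Xi$ such that

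$$\lambda^0>0,\quad\text{or}\quad\nu\ne0,\quad\text{or}\quad\Lambda\text{ is not constant},\tag{4}$$

$$m_{u^*}=0\quad\nu\text{-almost everywhere},\tag{5}$$

$$\Lambda(u)\ge\Lambda(u^*)\quad\text{for every control }u,\text{ admissible or not},\tag{6}$$

$$\psi(t)=-l_x(x^*(1))+\int_t^1\bar H_x\,ds-\int_{(t,1]\times\Sigma}\gamma_x\,d\nu-\int_t^1\chi\,dW,\tag{7}$$

$$
\begin{aligned}
\Psi(t)={}&-l_{xx}(x^*(1))-\int_{(t,1]\times\Sigma}\gamma_{xx}\,d\nu-\sum_j\int_t^1\Xi^j\,dW^j\\
&+\int_t^1\Big[\bar H_{xx}+f_x^*\Psi+\Psi f_x+\sum_j\big(\sigma_x^{j*}\Psi\sigma_x^j+\sigma_x^{j*}\Xi^j+\Xi^j\sigma_x^j\big)\Big]ds,
\end{aligned}\tag{8}
$$

and, almost surely for almost all $t$,

$$\max_{v\in U}\Big\{\bar H(x^*(t),v,t)+\tfrac12\operatorname{tr}\big(\Delta_v^*\Psi(t)\Delta_v\big)\Big\}=\bar H(x^*(t),u^*(t),t),\tag{9}$$

where $\Delta_v=\sigma(x^*(t),v)-\sigma(x^*(t),u^*(t))$.

**Theorem 1.** *Let Assumptions A and D hold. Then every optimal control in problem* (1) *satisfies the maximum principle.*

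*If some admissible control, not necessarily optimal, is unsaturated, then the multipliers are nondegenerate: either $\lambda^0>0$ or $\Lambda$ is not constant. If, in addition, there are no terminal constraints, one can take $\lambda^0=1$.*

*Conversely, an admissible control that satisfies Definition 2 with $\lambda^0>0$ is optimal.*

**Remark 1.** If $\sigma$ does not depend on $u$, then (8) is not needed, and (9) is the Pontryagin maximum condition over all of $U$. Suppose also that $u^*$ is unsaturated. Then $\nu=0$ by (5). Substituting $v=\hat v(x^*(t),\theta)$ with $\theta=\mu(t)/|\mu(t)|$ into (9) and taking expectations gives $|\mu(t)|\,m_{u^*}(t,\theta)\le\mathrm{const}$. Hence $\mu$ is bounded, as in [1].

**Remark 2.** Inequality constraints in the mean reduce to equalities by means of bounded slack controls. Problem (1) therefore inherits their familiar degeneracy. For instance, if $m_{u^*}(0,\theta)=0$, an atom of $\nu$ at $(0,\theta)$ satisfies Definition 2 trivially. The hypothesis in the second part of Theorem 1 excludes this.

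**Proof of Theorem 1.** Write $L_\infty=L_\infty(T;\mathbb R^d)$. To each control, assign
$$e(u)=\big(J(u),\mathsf EK_1(x(1)),\mathsf EK_2(x(1))\big)\in\mathbb R^q,\qquad y(u)=\mathsf E\Gamma(x(\cdot),u(\cdot))\in L_\infty .$$
Let $\mathcal A$ be the set of all pairs $(e(u),y(u))$. It is bounded. Let $\mathcal C$ be its norm closure, and let $Z=\operatorname{span}(\mathcal C-\mathcal C)$. Theorem 3 in the appendix gives the following facts:

- $\mathcal C$ is convex, and its projection onto $L_\infty$ has interior points;
- the interior $O$ of $\mathcal C$ relative to its affine hull is nonempty and lies in $\mathcal A$.

In particular, each $y\in L_\infty$ is the projection of an element of $Z$ of norm at most $\mathrm{const}\cdot\|y\|$.

*Separation.* Translate these sets so that $(e(u^*),r)$ becomes the origin. Identify $\mathbb R^q$ with $\mathbb R^q\times\{0\}$, and set
$$Z_0=Z\cap\mathbb R^q,\qquad N=\{e\in\mathbb R^q:\ e^0\le0,\ e^1\le-\mathsf EK_1(x^*(1)),\ e^2=0\}.$$
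The normal cone of the polyhedron $N$ at zero consists of the vectors $\lambda$ with the sign and slackness properties in Definition 2. By the Farkas lemma, the normal cone of $N\cap Z_0$ at zero is the sum of this cone and $Z_0^\perp$.

Suppose first that $O\cap N=\varnothing$. By the Hahn–Banach theorem, there is a nonzero continuous functional $\ell$ on $Z$ that is nonnegative on $\mathcal C$ and nonpositive on $N\cap Z_0$. On $Z_0$, it coincides with some $\lambda$ normal to $N$ at zero.

Suppose next that $z\in O\cap N$. If $N\cap Z_0$ contained a point with $e^0<0$, a small step from $z$ toward it would give a point of $\mathcal A\cap N$ with $e^0<0$. By Lemma 1, this contradicts optimality. Hence $(-1,0,0)$ is normal to $N\cap Z_0$ at zero. Therefore some $\lambda$ normal to $N$ at zero has $\lambda^0\ge1$ and vanishes on $Z_0$. In this case, put $\ell=0$.

In both cases, $\ell$ and $\lambda$ define a continuous functional on $Z+\mathbb R^q=\mathbb R^q\times L_\infty$. We obtain $\pi\in L_\infty^*$ such that
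$$\langle\lambda,e(u)-e(u^*)\rangle+\langle\pi,y(u)-r\rangle\ge0\quad\text{for all controls }u.\tag{10}$$
Moreover, either $\lambda^0>0$ or the left-hand side of (10) is not identically zero.

*The singular part of $\pi$.* By the Yosida–Hewitt theorem [2], $\pi=\mu+\pi_s$, where $\mu\in L_1$ and $\pi_s$ is concentrated on each member of a sequence of sets $E_j\subset T$ whose measures tend to zero.

Identify the algebra $L_\infty(T;\mathbb R)$ with the continuous functions on its spectrum $\mathfrak M$. This identification commutes with composition with continuous functions. Then $\pi_s$ is a vector Radon measure $\Theta\,|\pi_s|$ on $\mathfrak M$ with $|\Theta|=1$, and the function $t$ becomes a continuous map $\mathfrak M\to T$. Let $\nu$ be the image of $|\pi_s|$ under $(t,\Theta)$. Note that $\nu=0$ only if $\pi_s=0$.

Fix a control $u$ with trajectory $x$ and a number $\varepsilon>0$. Simple functions on $T$ are dense in $C(\mathfrak M)$, and hence in $L_1(|\pi_s|)$. After normalization, we obtain a simple function $\vartheta:T\to\Sigma$ with $\int|\vartheta-\Theta|\,d|\pi_s|<\varepsilon$. Put
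$$\tilde u(t)=\hat v(x(t),\vartheta(t)),\qquad \tilde y(t)=\mathsf E\Gamma(x(t),\tilde u(t)).$$
Then $\langle\vartheta(t),\tilde y(t)-r(t)\rangle=-m_u(t,\vartheta(t))$. Consequently,
$$\langle\pi_s,\tilde y-r\rangle\le-\int m_u\,d\nu+\mathrm{const}\cdot\varepsilon .$$

Let $u_j$ equal $\tilde u$ on $E_j$ and $u$ elsewhere. Its trajectory tends to $x$ in every $L_p(\Omega)$, uniformly in $t$. Therefore $e(u_j)\to e(u)$, and $y(u_j)\to y(u)$ boundedly in measure. Also, the essential supremum of $|y(u_j)-\tilde y|$ over $E_j$ tends to zero, so $\langle\pi_s,y(u_j)\rangle\to\langle\pi_s,\tilde y\rangle$.

Substitute $u_j$ into (10), and let $j\to\infty$ and then $\varepsilon\to0$. We obtain
$$\Lambda(u)\ge\langle\lambda,e(u^*)\rangle\quad\text{for all controls }u.$$
On the other hand, $\Lambda(u^*)=\langle\lambda,e(u^*)\rangle-\int m_{u^*}d\nu$ and $m_{u^*}\ge0$. This proves (5) and (6). If $\nu=0$, the left-hand side of (10) equals $\Lambda(u)-\Lambda(u^*)$, which proves (4). Conditions (7)–(9) follow from (6) by Lemma 2 in the appendix.

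*Nondegeneracy and sufficiency.* For every admissible $u$,
$$\Lambda(u)\le\lambda^0J(u)-\int m_u\,d\nu,\qquad \Lambda(u^*)=\lambda^0J(u^*).\tag{11}$$
Let $\bar u$ be admissible and unsaturated. If $\lambda^0=0$ and $\Lambda$ is constant, then (11) with $u=\bar u$ gives $\nu=0$, contrary to (4).

Suppose, in addition, that there are no terminal constraints. By Theorem 3(b), $r$ is an interior point of the closure of the set of all $y(u)$. If $\lambda^0=0$, then (10) forces $\pi=0$, which is impossible.

Finally, if $\lambda^0>0$, then (6) and (11) give $J(u)\ge J(u^*)$ for all admissible $u$. The theorem is proved.

We give three examples, all with $n=2$, $k=0$, $f_0=0$, and no terminal constraints.

**Example 1** (loss of rank). Let $\dot x_1=1-\cos x_2$, $\dot x_2=u\in[-1,1]$, and $G=x_1$. Then $\Gamma=u\sin x_2$.

For $\xi=0$ and $w=0$, only $u=0$ is admissible. The linearized constraint vanishes identically, so the cost $x_2(1)$ has no multipliers with $\lambda^0>0$.

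Now let $\xi$ satisfy Assumption D, and let $w$ be the mean output produced by $u=0$. This control has margin $\mathsf E|\sin\xi_2|>0$. Hence, for every cost, each optimal control satisfies the maximum principle with $\lambda^0=1$.

**Example 2** (the measure is needed). Let $\dot x_1=u_1+x_2$, $\dot x_2=u_2$, $U=[0,2]\times[-1,1]$, $G=x_1$, $w\equiv\mathsf E\xi_1$, $\mathsf E\xi_2=-1/2$, and $K_0=-x_2$. Here $\Gamma=u_1+x_2$, and the constraint implies $\mathsf Ex_2(t)\le0$. Thus $u^*=((1-t)/2,\,1/2)$ is optimal. If $\nu=0$, then varying $u_1$ in (6) gives $\mu=0$, and varying $u_2$ gives $\lambda^0=0$. This violates (4).

**Example 3** (Assumption A cannot be dropped). Let $\xi$ be standard Gaussian, and let
$$\dot x_1=1,\quad \dot x_2=\alpha(x_1)u,\quad U=[-1,1],\quad G=g(x_1)x_2,\quad w=0,\quad K_0=c(x_1)x_2 .$$
The smooth functions $\alpha$ and $g$ are positive on $(-1,0)$ and $(0,1)$, respectively, and vanish elsewhere. The function $c\in C^2\setminus C^\infty$ has compact support in $(0,1)$. Let $h(a)$ be the Gaussian density multiplied by $\mathsf E[x_2(1)\mid\xi_1=a]$. Then
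$$\mathsf EG(x(t))=\int_{-t}^0g(a+t)h(a)\,da,\qquad J=\int_{-1}^0c(a+1)h(a)\,da .$$
By the Titchmarsh convolution theorem, the constraint forces $h=0$ on $(-1,0)$. Hence $u=0$ is optimal.

Suppose that $u=0$ minimizes $\lambda^0J+\langle\pi,\mathsf EG\rangle$, where $\pi$ may be any distribution supported in $T$. This functional is odd in $u$, so it vanishes identically. Thus $\lambda^0c(a+1)=-\langle\pi,g(a+\cdot)\rangle$ on $(-1,0)$. The right-hand side is smooth, so $\lambda^0=0$, and the multipliers are trivial.

Let us compare Theorem 1 with earlier results. For deterministic equality constraints, the principles in [1, 3] assume regularity of the optimal trajectory. Higher-index constraints have been treated under constant-rank hypotheses [4] or other constraint qualifications [5]. The example at the end of Section 2 of [1] shows that (9) fails without randomness. Theorem 1 makes no assertion about that case or about constraints imposed almost surely.

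The second adjoint equation and the form of (9) are due to Peng [6], who allowed terminal constraints in the mean. Inequality constraints in the mean at all times were studied in [7, 8]. Writing an equality as two inequalities does not yield Theorem 1, because the two multipliers may cancel. Convexity of the closure of the set of attainable distributions was used in [9], and duality for finitely many constraints in the mean was established in [10].

The spaces $V_j$ are modeled on Silverman's structure algorithm [11]. The passage from a finitely additive multiplier to a measure follows the Dubovitskii–Milyutin treatment of nonregular mixed inequalities; see [12, 13]. The new steps are the reduction of constraints of any order to property (2) and the exact realization of a continuum of equalities in Theorem 3.

## 3. THE CASE OF A GIVEN INITIAL STATE

We now drop Assumption D, so that $\xi$ may be a fixed point. Nondegenerate noise restores this assumption at every positive time.

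**Theorem 2.** *Let Assumption A hold, let $\sigma\sigma^*$ be positive definite on $\mathbb R^n\times U$, and let $u^*$ be optimal in problem* (1).

(a) *For each $\tau\in(0,1)$, the conclusions of Theorem 1 hold for the problem on $[\tau,1]$ with initial state $x^*(\tau)$.*

(b) *If there are no terminal constraints and $m_{u^*}>0$ on $(0,1]\times\Sigma$, then one can take $\lambda^0=1$, $\nu=0$, and a single function $\mu$, locally integrable on $(0,1]$, for all $\tau$.*

(c) *The inequality in* (b) *holds automatically if $U\subset\mathbb R^m$, the functions $f$, $\sigma\sigma^*$, and $G$ are affine in $u$, and $u^*$ takes values in a compact subset of the interior of $U$.*

**Proof.** We first show that $x^*(\tau)$ has full support. Let $p(t)$, $0\le t\le\tau$, be a smooth path from a point in the support of $\xi$ to an arbitrary point. For $\rho>0$, put $b=(\rho^2-|x-p(t)|^2)^+$. By ellipticity,
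$$(\partial_t+L^u)b^3\ge c_1b-c_2b^2\quad\text{for all }u\in U,$$
with $c_1>0$. Hence $(\partial_t+L^u)(e^{Mt}b^3)\ge0$ for large $M$. By the Itô formula, $\mathsf E\,b^3(x^*(\tau),\tau)>0$, as required.

The product of $\Omega_0$ and the Wiener space over $[0,\tau]$ is standard and nonatomic. The restriction of $u^*$ to $[\tau,1]$ is optimal for the restricted problem. Theorem 1 now gives (a).

For (b), let $M_\tau\subset L_\infty([\tau,1];\mathbb R^d)^*$ be the set of all $\pi$ satisfying (10) with $\lambda^0=1$ for the restricted problem. It is nonempty by the proof of Theorem 1, and it is weakly* closed. It is bounded, because $J$ is bounded and $r$ is an interior point in Theorem 3(b). Thus it is weakly* compact.

For $\tau<\tau'$, restriction maps $M_\tau$ continuously into $M_{\tau'}$. The inverse limit of these compact sets is therefore nonempty. The proof of (5) applies to every element of $M_\tau$ and shows that its singular part is zero. An element of the inverse limit is the desired function $\mu$.

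In case (c), $\Gamma$ is affine in $u$. If $u^*$ stays at distance at least $\varepsilon>0$ from the boundary of $U$, then
$$m_{u^*}(t,\theta)\ge\varepsilon\,\mathsf E\,|\Gamma_u^*(x^*(t))\theta|$$
for almost all $t$, and hence for all $t$ by continuity. For $t>0$, the right-hand side is positive by (2) and the full support of $x^*(t)$. The theorem is proved.

## 4. APPENDIX

We use the sets $\mathcal A$, $\mathcal C$, and $Z$ from the proof of Theorem 1, before translation. Let $Y$ be the projection of $\mathcal C$ onto $L_\infty$. It is closed, since $\mathcal C$ is closed and bounded and $\mathbb R^q$ is finite-dimensional.

**Theorem 3** (convexity with a continuum of constraints). *Let Assumption D hold. Then:*

(a) *the set $\mathcal C$ is convex;*

(b) *the set $Y$ has interior points, and $r$ is one of them if some control satisfying* (3) *is unsaturated;*

(c) *the interior $O$ of $\mathcal C$ relative to its affine hull is nonempty;*

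(d) *$O\subset\mathcal A$.*

Part (a) is in the spirit of Uhl's approximate form of the Lyapunov theorem [14]. For equality constraints, the exact statement (d) is essential.

**Proof.** (a) Fix $v\in U$. For a measurable set $B\subset\Omega_0$, form the pair $(e(u),y(u))$ with $\mathsf E$ replaced by $\mathsf E\,1_B$, and subtract the same pair for the constant control $v$. Denote the result by $\Phi_B(u)$. It depends only on the restriction of $u$ to $B$, is additive in $B$, and satisfies
$$\|\Phi_B(u)\|\le\mathrm{const}\cdot\mathsf P(B)^{1/2}.\tag{12}$$
Let $\mathcal A(B)$ be the range of $\Phi_B$, and let $\mathcal C(B)$ be its closure. Then $\mathcal C(\Omega_0)$ is a translate of $\mathcal C$ containing zero. Using $v$ outside $B$, we see that $\mathcal C(B)\subset\mathcal C(\Omega_0)\subset Z$.

We claim that, for $\alpha\in(0,1)$ and $\varepsilon>0$, there is a partition $B=B'\cup B''$ with $\mathsf P(B')=\alpha\mathsf P(B)$ and
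$$d_H\big(\mathcal A(B'),\alpha\mathcal A(B)\big)<\varepsilon,\qquad d_H\big(\mathcal A(B''),(1-\alpha)\mathcal A(B)\big)<\varepsilon,\tag{13}$$
where $d_H$ is the Hausdorff distance.

Divide $B$ into countably many sets $B_i$ on which the oscillation of $\xi$ is at most $\eta$. Split each $B_i$ into parts $B_i'$ and $B_i''$ in the proportion $\alpha:(1-\alpha)$, and let $B'$ and $B''$ be their unions. Nonatomic standard probability spaces are isomorphic. Hence there is an isomorphism $R:B'\to B$ of the normalized measure spaces that takes $B_i'$ onto $B_i$. In particular, $|\xi\circ R-\xi|\le\eta$.

Let $R$ leave the Brownian path unchanged. Then $u\mapsto u\circ R$ is a bijection from the controls on $B$ to those on $B'$. The trajectory of $u\circ R$ issuing from $\xi\circ R$ is $x\circ R$. The trajectory issuing from $\xi$ differs from it by $O(\eta)$ in every $L_p(\Omega)$, uniformly in $t$ and $u$. Thus
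$$\Phi_{B'}(u\circ R)=\alpha\Phi_B(u)+O(\eta)$$
in norm, uniformly in $u$. The same argument applies to $B''$, and (13) follows.

Since $\mathcal A(B)=\mathcal A(B')+\mathcal A(B'')$, relation (13) shows that every $\mathcal C(B)$ is convex.

(b) For a control $\bar u$ with trajectory $\bar x$, let $Q(t)$ be the closed convex hull of the vectors $\mathsf E\Gamma(\bar x(t),\eta)$, where $\eta$ ranges over the $\mathcal F_t$-measurable $U$-valued variables. The choice $\eta=\hat v(\bar x(t),\theta)$ shows that
$$\min_{g\in Q(t)}\langle\theta,g\rangle=\mathsf E\min_{v\in U}\langle\theta,\Gamma(\bar x(t),v)\rangle .$$
We consider two choices of $\bar u$. For each, there is a $\rho>0$ such that $Q(t)$ contains a ball of radius $4\rho$, with some center $c(t)$, for every $t$.

The first choice is a constant control. Its equation generates a flow of homeomorphisms of $\mathbb R^n$ [15, Section 4.5], independent of $\xi$. Hence $\bar x(t)$ has full support. By (2), the width of $Q(t)$ in each direction $\theta\in\Sigma$ is positive. The width is continuous in $(t,\theta)$, so it is bounded away from zero. John's ellipsoid theorem gives the required balls.

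The second choice is an unsaturated control, if one exists. Then we can take $c(t)=r(t)$.

Divide $T$ into $M$ equal intervals $I_j$ with left endpoints $t_j$. For a fixed $j$, choose finitely many $\mathcal F_{t_j}$-measurable variables $\eta_i$ such that the convex hull of the vectors $g_i=\mathsf E\Gamma(\bar x(t_j),\eta_i)$ contains the ball of radius $3\rho$ about $c(t_j)$.

Given a measurable partition of $I_j$ into sets $T_i$, let $u=\eta_i$ on $T_i$ and $u=\bar u$ outside $I_j$. Then $y(u)=y(\bar u)$ before $t_j$. On $I_j$, the trajectory differs from $\bar x(t_j)$ by $O(M^{-1/2})$ in $L_p(\Omega)$, uniformly over all these choices. Fix $M$ so large that $|y(u)-g_i|\le\rho/2$ on $T_i$. In the second case, require also that the oscillation of $r$ on each $I_j$ be at most $\rho/2$.

A simple function with values in $\operatorname{conv}\{g_i\}$ is a convex combination of simple functions with values in $\{g_i\}$. Since $Y$ is convex, we obtain the following property. For every simple function $a$ on $I_j$ with $|a-c(t_j)|\le3\rho$, some element of $Y$ equals $y(\bar u)$ before $t_j$ and is within $\rho/2$ of $a$ on $I_j$.

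In the first case, let $y^j$ be such an element for $a\equiv c(t_j)$. In the second case, let $y^j=r$. For $\pi\in L_\infty^*$, denote its restriction to $I_j$ by $\pi_j$, so that $\|\pi\|=\sum_j\|\pi_j\|$. With $D=\operatorname{diam}Y$, we get
$$\sup_{y\in Y}\langle\pi,y-y^j\rangle\ge\Big(2\rho\|\pi_j\|-D\sum_{i>j}\|\pi_i\|\Big)^+ .$$
The sum of the right-hand sides is a continuous homogeneous function of the numbers $\|\pi_j\|$. It is positive for $\pi\ne0$, as one sees from the last $j$ with $\pi_j\neq0$. Hence the average $y^0$ of the $y^j$ satisfies
$$\sup_{y\in Y}\langle\pi,y-y^0\rangle\ge\rho'\|\pi\|\quad\text{for all }\pi,$$
with some $\rho'>0$. By the Hahn–Banach theorem, $Y$ contains the ball of radius $\rho'$ about $y^0$. In the second case, $y^0=r$.

(c) Let $F$ be the finite-dimensional fiber of $\mathcal C$ over $y^0$. Move the origin to a relative interior point of $F$.

Take $z\in\mathcal C$. For small $\varepsilon>0$, there is a $z'\in\mathcal C$ such that $\varepsilon z+z'$ projects to zero. Then $z''=(\varepsilon z+z')/(1+\varepsilon)\in F$, and a positive multiple of $-z''$ also lies in $F$. The identity $-\varepsilon z=z'-(1+\varepsilon)z''$ shows that a positive multiple of $-z$ lies in $\mathcal C$. Consequently,
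$$Z=\bigcup_{s>0}s\,\mathcal C,\qquad Z\cap(\mathbb R^q\times\{0\})=\operatorname{span}F .$$
By (b), each $z\in Z$ can be written as $z_1+z_2$, where $z_1\in(\|z\|/\rho')\mathcal C$, $z_2\in\operatorname{span}F$, and $\|z_2\|\le\mathrm{const}\cdot\|z\|$. For small $z$, both $2z_1$ and $2z_2$ belong to $\mathcal C$. Hence $z\in\mathcal C$.

(d) In this part, balls and interiors are taken in $Z$. Let $z_0$ be an interior point of $\mathcal C(\Omega_0)$, and put $B_0=\Omega_0$. Suppose that we have constructed a set $B_j$ of measure $2^{-j}$ and a point $z_j$ such that $\mathcal C(B_j)$ contains a ball of some radius $8\varepsilon$ about $z_j$.

Split $B_j=B'\cup B''$ as in (13) with $\alpha=1/2$. The closed convex set $\mathcal C(B'')$ is within Hausdorff distance $\varepsilon$ of a set containing the ball of radius $4\varepsilon$ about $z_j/2$. Comparison of support functions shows that it contains the concentric ball of radius $3\varepsilon$.

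Choose a control $u_j$ on $B'$ with $\|\Phi_{B'}(u_j)-z_j/2\|<2\varepsilon$, and set
$$B_{j+1}=B'',\qquad z_{j+1}=z_j-\Phi_{B'}(u_j).$$
Then $z_{j+1}$ is an interior point of $\mathcal C(B_{j+1})$, and the construction continues.

Define $u=u_j$ on $B_j\setminus B_{j+1}$. By additivity,
$$\Phi_{\Omega_0}(u)-z_0=\Phi_{B_j}(u)-z_j\quad\text{for all }j .$$
The right-hand side tends to zero by (12). Thus $z_0=\Phi_{\Omega_0}(u)$. The theorem is proved.

**Proof of Lemma 1.** For $\varphi\in S$, the Itô formula gives
$$\frac d{dt}\mathsf E\varphi(x(t))=\mathsf E(L\varphi)(x(t),u(t)).$$
By induction over the spaces $V_j$, the state constraints determine $\mathsf E\varphi(x(t),u(t))$ for each $\varphi\in V$, and this function is smooth up to a null set. This defines $r$ and proves that (3) is necessary.

Conversely, let $u$ satisfy (3), and let $\bar u$ satisfy the state constraints. Put
$$z_\varphi(t)=\mathsf E\varphi(x(t),u(t))-\mathsf E\varphi(\bar x(t),\bar u(t)).$$
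Then $z_\Gamma=0$, and it suffices to show that $z_\varphi=0$ for $\varphi\in S$. For such $\varphi$, write
$$L\varphi=\langle c(\varphi),\Gamma\rangle+A\varphi,\qquad c(\varphi)\in\mathbb R^d,\quad A\varphi\in S .$$
We have $\dot z_\varphi=z_{A\varphi}$ and $z_\varphi(0)=0$. Under (A1), this is a finite linear system, and the assertion follows.

Assume (A2) or (A3), with the corresponding value $v$. Let $P_t$ be the semigroup generated by $L^v$. For $\varphi\in\mathcal P$ independent of $u$, set
$$k_\varphi(t;x,u)=(L^u-L^v)P_t\varphi(x).$$
This function grows at most exponentially in $t$ and polynomially in $x$. Applying the Itô formula to $P_{t-s}\varphi(x(s))$ gives
$$\mathsf E\varphi(x(t))=\mathsf EP_t\varphi(\xi)+\int_0^t\mathsf Ek_\varphi(t-s;x(s),u(s))\,ds.\tag{14}$$

Put $\Gamma_0=\Gamma(\cdot,v)$ and $\Gamma_1=\Gamma-\Gamma_0$. Given $\varphi\in S$, we shall find a continuous function $\beta$ such that, for all $(x,u)$,
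$$k_\varphi(t)=\langle\beta(t),\Gamma_1\rangle+\int_0^t\langle\beta(t-s),k_{\Gamma_0}(s)\rangle\,ds.\tag{15}$$
Relations (14) and (15) then give $z_\varphi(t)=\int_0^t\langle\beta(t-s),z_\Gamma(s)\rangle\,ds=0$, as required.

By (2), there are points $p_1,\dots,p_d\in\mathbb R^n\times U$ at which the values of $\Gamma_1$ form a basis of $\mathbb R^d$. At these points, (15) is a Volterra system of the second kind. It determines a continuous function $\beta$ of at most exponential growth. It remains to verify (15) at an arbitrary point $p_0$.

Let a hat denote the Laplace transform, with a large real parameter $s$, and put $a=\Gamma_1+\hat k_{\Gamma_0}$. We have $k_\varphi(0)=\langle c(\varphi),\Gamma_1\rangle$ and $\partial_tk_\varphi=k_{L^v\varphi}$. Hence $s\hat k_\varphi=\langle c(\varphi),a\rangle+\hat k_{A\varphi}$. Iterating, we obtain
$$\hat k_\varphi=\sum_{j<M}s^{-j-1}\langle c(A^j\varphi),a\rangle+O(s^{-M})$$
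at each fixed point and for every $M$. Thus the determinant $\delta(s)$ with rows $(\hat k_\varphi,a)(p_i)$, $0\le i\le d$, decays faster than any power of $s$. We claim that it vanishes for large $s$. The vectors $a(p_1),\dots,a(p_d)$ form a basis for large $s$, so the claim implies $\hat k_\varphi=\langle\hat\beta,a\rangle$ at $p_0$, which is (15).

Consider the functions of large $\varkappa$ of the form
$$\mathrm{const}+\int_0^\infty e^{-\varkappa\tau}g(\tau)\,d\tau,$$
where $g$ is real-analytic on $[0,\infty)$, including the endpoint, and grows at most exponentially. They form a ring $\mathcal Q$, since convolution preserves both properties of $g$. If an element of $\mathcal Q$ decays faster than any power, Watson's lemma shows that the constant and all Taylor coefficients of $g$ at zero vanish. The element is then zero. It is therefore enough to place the entries of $\delta$ in $\mathcal Q$.

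Under (A2), $P_t$ is composition with an analytic flow. The kernels are analytic in $t$, and we take $\varkappa=s$.

Under (A3), we use the classical transmutation of the wave equation into the heat equation. Let $\phi$ be $\varphi$ or a component of $\Gamma_0$, and solve
$$F_{\tau\tau}=L^vF,\qquad F|_{\tau=0}=\phi,\qquad F_\tau|_{\tau=0}=0 .$$
This equation is strictly hyperbolic with bounded propagation speed. Energy estimates on cones show that each derivative of $F$ grows at most exponentially in $|\tau|$ and polynomially in $x$. A solution of a strictly hyperbolic equation with analytic coefficients and analytic Cauchy data is analytic throughout the domain of determinacy [16]. Hence $F$ is analytic on $\mathbb R^{1+n}$. By uniqueness of polynomially growing solutions of the parabolic equation,
$$P_t\phi(x)=\frac1{\sqrt{4\pi t}}\int_{-\infty}^\infty e^{-\tau^2/4t}F(\tau,x)\,d\tau .$$
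Since $F$ is even in $\tau$, this gives
$$\hat k_\phi(\varkappa^2;x,u)=\frac1\varkappa\int_0^\infty e^{-\varkappa\tau}(L^u-L^v)F(\tau,x)\,d\tau\in\mathcal Q .$$
Thus we can take $\varkappa=\sqrt s$. The lemma is proved.

The last lemma is Peng's computation [6] with a measure term added to the cost; compare [8].

**Lemma 2.** *Condition* (6) *implies* (7)–(9).

**Proof.** Put $F=\lambda^0f_0+\langle\mu,\Gamma\rangle$. In $\Lambda$, replace $\min_v\langle\theta,\Gamma(x,v)\rangle$ by its majorant $\gamma(x,t,\theta)$, which agrees with it at $x^*(t)$. It follows that $u^*$ minimizes $\mathsf E\,\mathcal I(x,u)$, where
$$\mathcal I(x,u)=l(x(1))+\int_0^1F(x,u,t)\,dt+\int\gamma(x(t),t,\theta)\,d\nu .$$
The terms of (7) and (8) containing $F$ and $\gamma$ define adapted processes whose total variations have moments of all orders. After these are subtracted, (7) and (8) become linear backward equations with bounded coefficients and square integrable data. They have unique square integrable solutions [17, Chapter 7].

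Let $u^\varepsilon$ equal a given control $v(\cdot)$ on $[t_0,t_0+\varepsilon]$ and $u^*$ elsewhere, where $t_0$ is a Lebesgue point of $\mu$. Let $\Delta$ denote the increment caused by replacing $u^*$ with $u^\varepsilon$ at the state $x^*$. Define $\zeta_1,\zeta_2$ with zero initial values by
$$
\begin{aligned}
d\zeta_1&=f_x\zeta_1\,dt+(\sigma_x\zeta_1+\Delta\sigma)\,dW,\\
d\zeta_2&=\big(f_x\zeta_2+\Delta f+\tfrac12f_{xx}[\zeta_1]^2\big)dt+\big(\sigma_x\zeta_2+\Delta\sigma_x\zeta_1+\tfrac12\sigma_{xx}[\zeta_1]^2\big)dW .
\end{aligned}
$$
The standard needle estimates [6; 17, Chapter 3, Section 4] state that
$$\zeta_1=O(\sqrt\varepsilon),\qquad \zeta_2=O(\varepsilon),\qquad x^\varepsilon-x^*-\zeta_1-\zeta_2=o(\varepsilon)$$
in every $L_p(\Omega)$, uniformly in $t$. Let $\mathcal I'$ and $\mathcal I''$ be the differentials of $\mathcal I$ with respect to $x(\cdot)$. The increment of $\mathsf E\mathcal I$ is
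$$\mathsf E\Big[\mathcal I'(\zeta_1+\zeta_2)+\tfrac12\mathcal I''[\zeta_1]^2+\int\Delta F\,dt\Big]+o(\varepsilon).$$

Apply the Itô formula to $\langle\psi,\zeta_1+\zeta_2\rangle$ and $\langle\Psi\zeta_1,\zeta_1\rangle$. The processes $\zeta_i$ are continuous, so the jumps of $\psi$ and $\Psi$ produce no covariation terms. With $R=\langle\psi,f_{xx}[\zeta_1]^2\rangle+\langle\chi,\sigma_{xx}[\zeta_1]^2\rangle$, we obtain
$$
\begin{aligned}
\mathsf E\,\mathcal I'(\zeta_1+\zeta_2)&=-\mathsf E\int\big(\langle\psi,\Delta f\rangle+\langle\chi,\Delta\sigma\rangle+\tfrac12R\big)dt+o(\varepsilon),\\
\mathsf E\,\mathcal I''[\zeta_1]^2&=\mathsf E\int\big(R-\operatorname{tr}(\Delta\sigma^*\Psi\Delta\sigma)\big)dt+o(\varepsilon).
\end{aligned}
$$
The omitted terms are integrals over $[t_0,t_0+\varepsilon]$ containing a factor $\zeta_1$ and one of $\chi,\Psi,\Xi$. They are $o(\varepsilon)$ by the Hölder inequality. Consequently,
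$$\mathsf E\int_{t_0}^{t_0+\varepsilon}\big(\Delta\bar H+\tfrac12\operatorname{tr}(\Delta\sigma^*\Psi\Delta\sigma)\big)dt\le o(\varepsilon).$$
For each control $v(\cdot)$, the expectation of the integrand is thus nonpositive for almost all $t$. Choose $v(t)$ equal to a fixed $v\in U$ where the corresponding integrand is positive, and equal to $u^*(t)$ elsewhere. Letting $v$ run over a countable dense subset of $U$ gives (9). The lemma is proved.
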